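# On the Number of Iterations of Usow's Algorithm and of the Equivalent Dual Simplex Algorithm in Discrete $L_1$ Approximation

Claude

*Autonomous unpublished manuscript*

Abdelmalek showed that one iteration of Usow's algorithm for the $L_1$ solution of $n$ equations in $m$ unknowns corresponds to one or more iterations of a dual simplex algorithm. We determine the worst case on both sides of this correspondence. For nondegenerate systems with $m\ge2$ and $n\ge28(m-1)$, and with the reference positions scanned cyclically, the largest numbers of iterations are $\binom{n}{m-1}$ and $\binom nm$, respectively, to within a factor $58^m$.

Both lower bounds are attained by a single problem of weighted polynomial approximation, so they hold for Tchebycheff sets. For unweighted polynomials with $m\ge63$ coefficients, on fewer than $2m$ suitably chosen points, both algorithms can need $2^{\sqrt{m/6}-1}$ iterations.

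## 1. INTRODUCTION

We are concerned with two forms of one problem.

(a) A function $f$ is given at distinct real points $x_1,\dots,x_n$. It is to be approximated there, in the $L_1$ norm, by a combination of functions $\phi_1,\dots,\phi_m$, where $m<n$.

(b) Row vectors $c_1,\dots,c_n$ spanning $E_m$ and numbers $f_1,\dots,f_n$ are given. A vector $A$ is sought which minimizes

$$R(A)=\sum_{i=1}^n|r_i(A)|,\qquad r_i(A)=c_i\cdot A-f_i. \tag{1}$$

Problem (a) is the case $c_i=(\phi_j(x_i))_j$ of (b). If $\phi_j(x)=w(x)x^{j-1}$ with $w$ positive and continuous, the $\phi_j$ form a Tchebycheff set, and we speak of a *weighted polynomial problem*. A system is *nondegenerate* if no $A$ makes more than $m$ residuals vanish. An arbitrarily small change of the $f_i$ makes any system nondegenerate.

Usow [12] gave a descent algorithm for (a) with a Tchebycheff set. Abdelmalek [1, Theorem 4] extended it to (b) and identified it with a dual simplex algorithm for Wagner's linear program [13], each descent step accounting for one or more pivots. Methods which take several pivots at once were given by Barrodale and Roberts [7] and Abdelmalek [2], and compared by Armstrong and Godfrey [4]. These equivalences leave open how many steps are taken on either side.

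For general linear programs, exponential examples go back to Klee and Minty [9]. Amenta and Ziegler [3] obtained paths of order $n^{\lfloor m/2\rfloor}$ for several pivot rules, with $n$ inequalities in fixed dimension $m$. By McMullen's theorem [10], no polytope with $n$ facets allows a higher order. For Cunningham's round-robin rule, the closest relative of Usow's order, Avis and Friedmann [5] proved an exponential bound in growing dimension; see also Thomas [11] for abstract cubes. These examples are not Tchebycheff approximation problems, and we know of no published worst-case order for the two algorithms of [1].

Let $U(n,m)$ and $D(n,m)$ be the largest numbers of iterations of Usow's algorithm and of the dual simplex algorithm, over all nondegenerate systems and all initial references. We prove that, for $m\ge2$ and $n\ge28(m-1)$,

$$58^{-m}\binom n{m-1}\le U(n,m)\le\binom n{m-1},\qquad 58^{-m}\binom nm\le D(n,m)<\binom nm. \tag{2}$$

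For fixed $m$ the orders are therefore $n^{m-1}$ and $n^m$, and the dual simplex algorithm can visit a fixed fraction of all bases. For $n=28(m-1)$ both algorithms can take exponentially many iterations.

Section 2 gives the equivalence with an exact count, together with the upper bounds. Section 3 contains three auxiliary lemmas. In Section 4 a system is constructed on which Usow's algorithm counts in base $N$, and (2) is deduced in Section 5. Unweighted polynomials are treated in Section 6. Examples and comments follow in Sections 7 and 8.

The idea of making a pivot rule run a counter, while idle parts of the example absorb its attention, is taken from work such as [5]. The realization of the counter used here is different.

## 2. THE TWO ALGORITHMS

A *reference* is an ordered list of $m$ equations with independent rows. Their common solution is its *vertex*.

Usow's algorithm examines the positions $1,\dots,m$ of the reference cyclically. At position $i$ it considers the line on which the other $m-1$ reference equations hold. If the vertex minimizes $R$ on that line, nothing is changed. Otherwise the algorithm moves to the nearest minimizer on the line, and the equation newly satisfied there takes position $i$. Only such moves are counted as iterations. The algorithm stops when $m$ successive positions give no move.

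The dual simplex algorithm of [1, Section 5] is applied to

$$\max\sum_s f_s(b_s-1),\qquad \sum_s(b_s-1)c_s=0,\qquad 0\le b_s\le2. \tag{3}$$

Its bases are the references. A nonbasic $b_s$ is $0$ if $r_s>0$ and $2$ if $r_s<0$ at the vertex. The positions are scanned cyclically. At each position, pivots with the ordinary ratio test are repeated until the basic variable there lies in $[0,2]$.

The following is Abdelmalek's theorem, with the count made explicit. Section 7 shows that its hypothesis cannot be dropped.

**THEOREM 1.** *On a nondegenerate system, started from the same reference, the two algorithms have the same reference after each position has been treated. An iteration of Usow's algorithm from $A$ to $A'$ corresponds to exactly $1+\#\{s:r_s(A)r_s(A')<0\}$ dual simplex iterations, each of which decreases $R$.*

*Proof.* Let $d$ have scalar product $1$ with the row in position $i$, and $0$ with the other reference rows. Put $\lambda=\sum\operatorname{sgn}r_s(A)\,c_s\cdot d$, summed over the nonbasic $s$. By (3), the basic variable in position $i$ equals $1+\lambda$. The derivatives of $R$ at $A$ in the directions $\pm d$ are $1\pm\lambda$. Hence this variable lies outside $[0,2]$ exactly when $R$ decreases in one of the two directions.

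The quotients in the ratio test [1, (32)–(35)] are $r_s(A)/(c_s\cdot d)$. The test selects the first residual to vanish in the direction of decrease, and this residual is unique by nondegeneracy. The pivot thus moves to the next vertex on the same line. By convexity, repeated pivots continue in the same direction as far as the nearest minimizer. There is one pivot for each zero passed and one for the end point. ∎

**LEMMA 1.** $U(n,m)\le\binom n{m-1}$ *and* $D(n,m)<\binom nm$.

*Proof.* After an iteration of Usow's algorithm, $R$ equals its minimum on the line just used. No later iteration can decrease $R$ on that line, so each set of $m-1$ equations is used at most once. In the dual simplex algorithm no basis is repeated, since $R$ decreases. ∎

## 3. CHAINS OF EQUATIONS

A sequence of equations $e_1,\dots,e_{T+m}$, with repetitions allowed, is a *chain of length $T$* if it satisfies two conditions.

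(i) For $1\le s\le T+1$, the equations $e_s,\dots,e_{s+m-1}$ form a reference, with vertex $A_s$.

(ii) For $1\le s\le T$ we have $A_s\ne A_{s+1}$ and

$$\Big|\sum_{r_i\ne0}(\operatorname{sgn}r_i)\,c_i\cdot d\Big|+\sum_{r_i=0,\ i\ne e}|c_i\cdot d|<|c_e\cdot d|. \tag{4}$$

Here $e=e_{s+m}$, the residuals are taken at $A_{s+1}$, and $d\neq0$ is orthogonal to the rows $e_{s+1},\dots,e_{s+m-1}$.

**LEMMA 2.** *A chain remains a chain under all sufficiently small changes of the $c_i$ and $f_i$. The point $A_{s+1}$ is the only minimizer of $R$ on the line through $A_s$ and $A_{s+1}$. If the system is nondegenerate, Usow's algorithm started from $(e_1,\dots,e_m)$ visits $A_1,\dots,A_{T+1}$ in turn.*

*Proof.* The vertices and the directions may be taken to depend continuously on the data. Under a small change, nonzero residuals keep their signs. A term may pass from the second sum in (4) to the first, but by the triangle inequality this does not increase the left side. Hence (4) persists.

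By (4), the derivatives of $R$ at $A_{s+1}$ in both directions $\pm d$ are positive. This gives the second assertion. It follows by induction that the $s$th iteration treats position $s \pmod m$ and replaces $e_s$ by $e_{s+m}$. ∎

From now on $k=m-1$, and the unknowns are written $y,z_1,\dots,z_k$.

**LEMMA 3.** *Suppose that each equation involves only $y$ and at most one $z_j$. Then there are arbitrarily close systems which become nondegenerate weighted polynomial problems after a linear change of unknowns and changes of sign of equations.*

*Proof.* After a small change and changes of sign, each left side has the form $\alpha(z_j+ty)$ with $\alpha>0$, and the values of $t$ belonging to the same $j$ are distinct. Let $\Omega(x)=\prod_{j=1}^k(x-j)$, and let $l_1,\dots,l_k$ be the Lagrange polynomials for the nodes $1,\dots,k$. The formula

$$P(x)=\sum_j z_jl_j(x)+\varepsilon^{-1}y\,\Omega(x)$$

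parametrizes the polynomials of degree at most $k$.

To the equation with left side $\alpha(z_j+ty)$ assign the point $x=j+\varepsilon t/\Omega'(j)$ and the weight $w(x)=\alpha$. These points are distinct for small $\varepsilon>0$. As $\varepsilon\to0$, the linear form $w(x)P(x)$ tends to $\alpha(z_j+ty)$. Extend $w$ to a positive continuous function, and perturb the right sides to obtain nondegeneracy. ∎

The next lemma will be used to make the slope of $R$ independent of the digits of the counter.

**LEMMA 4.** *Let $(y_\nu,\zeta_\nu)$, $\nu=1,\dots,p$, be distinct points of the $(y,z)$-plane having $h$ distinct abscissae. Let $\beta_\nu$ and $\mu_\nu$ be real numbers. There is a sum $G$ of at most $p-h$ absolute values of nonconstant affine functions, none vanishing at any of the points, such that*

$$\mu_\nu+(\partial_y+\beta_\nu\partial_z)G(y_\nu,\zeta_\nu)$$

*depends only on $y_\nu$.*

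*Proof.* Let $W$ be the quotient of $E_p$ by the vectors whose $\nu$th entry depends only on $y_\nu$. Its dimension is $p-h$.

For each of the $p-h$ pairs of neighbouring points on a common vertical line $y=Y$, choose a number $c$ strictly between their ordinates. Let $v\in W$ be the class of the vector with entries $\operatorname{sgn}(\zeta_\nu-c)$ where $y_\nu=Y$, and $0$ elsewhere. These classes form a basis of $W$.

For small $\delta>0$, the functions $|y-Y\pm\delta(z-c)|$ vanish at none of the points. Their derivatives $\partial_y+\beta_\nu\partial_z$ at the points are

$$(1\pm\delta\beta_\nu)\operatorname{sgn}(y_\nu-Y)\quad(y_\nu\ne Y),\qquad \pm(1\pm\delta\beta_\nu)\operatorname{sgn}(\zeta_\nu-c)\quad(y_\nu=Y).$$

The classes of these two vectors tend to $\pm v$ as $\delta\to0$. So for small $\delta$ the origin is interior to the convex hull of the $2(p-h)$ classes so obtained. By Carathéodory's theorem, the class of $(-\mu_\nu)$ is a nonnegative combination of at most $p-h$ of them. Let $G$ be the same combination of the functions. ∎

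## 4. A SYSTEM WHICH COUNTS

Fix integers $k\ge1$, $q\ge3$ and $N\ge2$. In this section $O(1)$ denotes a quantity bounded in terms of $k,q,N$ alone.

In each plane $(y,z_j)$, called *plane $j$*, we shall draw lines $z_j=\ell(y)$, called *tracks*. One track from each plane gives a line in $E_m$. A *switch* $\ell\to\tilde\ell$ is a passage from one track to another at their common point, the *switch point*. The abscissae of the switch points are called *stations*.

The planes will switch in cyclic order, as Usow's algorithm requires. Plane $k$ holds the lowest digit of a counter and advances steadily. Each other plane runs round a closed polygon until it receives a carry.

Let $B_1$ be a transcendental number, sufficiently large in terms of $k,q,N$, and put

$$J^1_\rho=(\rho-\tfrac16,\rho+\tfrac16),\qquad 0\le\rho\le q+1.$$

The planes are constructed in the order $1,\dots,k$. Plane $j$ uses open intervals $J^j_\rho\subset J^1_\rho$ supplied by its predecessor. The index $j$ is omitted when only one plane is in question.

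**The tracks in a plane $j<k$.** Given a transcendental $B_j$, choose stations $Y_\rho=Y^j_\rho\in J^j_\rho$, $0\le\rho\le q+1$, algebraically independent over $\mathbb Q(B_j)$.

For $1\le\rho<q$, let $T_{0,\rho}$ be the line meeting the parabola $z=y^2$ at the abscissae $Y_\rho$ and $Y_{\rho+1}$. Let $T_{0,q}=T_{0,0}$ be the line meeting it at $Y_q$ and $Y_1$. The slope $\sigma_\rho=\sigma_{j,\rho}$ of $T_{0,\rho}$ is the sum of its two abscissae. Put

$$g=(B_j+\sigma_2)(Y_{q+1}-Y_0)+T_{0,1}(Y_0)-T_{0,3}(Y_{q+1}),$$

$$B_{j+1}=\frac{Ng}{Y_{q+1}-Y_0}=NB_j+O(1). \tag{5}$$

Both $g$ and $B_{j+1}$ are transcendental over the field generated by these stations. Since $B_1$ is large, the $B_j$ increase.

For $0\le a<N$, let $T_{a,\rho}=T_{0,\rho}+ag$, and write $a^+$ for $a+1$ modulo $N$. Let $\Lambda_a$ be the line which meets $T_{a,1}$ at $Y_0$ and $T_{a^+,3}$ at $Y_{q+1}$. By (5), its slope is

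$$\sigma_2+B_j\quad(a<N-1),\qquad \sigma_2+B_j-B_{j+1}\quad(a=N-1). \tag{6}$$

The tracks are the $T_{a,\rho}$ and the $\Lambda_a$. The switches are

$$T_{a,\rho-1}\to T_{a,\rho}\ \text{ at }Y_\rho\ \ (1\le\rho\le q),\qquad T_{a,1}\to\Lambda_a\ \text{ at }Y_0,\qquad \Lambda_a\to T_{a^+,3}\ \text{ at }Y_{q+1}.$$

We say that $T_{a,\rho}$, $1\le\rho\le q$, belongs to *round* $\rho$, and that $\Lambda_a$ belongs to round $2$.

**The tracks in plane $k$.** Choose algebraically independent stations $Y_\rho=Y^k_\rho\in J^k_\rho$, $1\le\rho\le q$, and put

$$H=\sum_{\tau<q}(Y_q-Y_\tau),\qquad M=\frac{B_1(Y_2-Y_1)}{NH}.$$

The gaps between these stations lie between $\frac23$ and $\frac43$. Hence

$$B_1\ge qM, \tag{7}$$

and $M$ is large when $B_1$ is large. For integers $a$, define

$$T_{a,\rho}(y)=aMH+M\sum_{\tau=1}^{\rho}(y-Y_\tau)\quad(0\le\rho<q),\qquad T_{a,q}=T_{a+1,0}.$$

Then $T_{a,\rho-1}$ and $T_{a,\rho}$ meet at $Y_\rho$ for $1\le\rho\le q$. Let $\Lambda$ be the line which meets $T_{N-1,0}$ at $Y_1$ and $T_{-1,2}$ at $Y_2$. Its slope is $M-B_1$.

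The switches are

$$T_{a,\rho-1}\to T_{a,\rho}\ \text{ at }Y_\rho\qquad(0\le a\le N-2,\ 1\le\rho\le q;\ \text{ or } a=-1,\ 3\le\rho\le q),$$

$$T_{N-1,0}\to\Lambda\ \text{ at }Y_1,\qquad \Lambda\to T_{-1,2}\ \text{ at }Y_2.$$

Only the $qN$ lines occurring in this list are tracks. Again $T_{a,\rho}$, $1\le\rho\le q$, belongs to round $\rho$, while $\Lambda$ belongs to round $1$.

**LEMMA 5.** *In every plane, exactly two tracks pass through each switch point, and different switches have different switch points.*

*Proof.* The two tracks of a switch have different slopes, and no pair of tracks occurs in two switches. It therefore suffices to exclude a third track.

Let $j<k$. The value of a track at a station $Y_\tau$ is uniquely of the form $\alpha g+\beta$, with $\alpha,\beta$ in the field generated by the stations. For $T_{a,\rho}$ we have $\alpha=a$. For $\Lambda_a$ we have

$$\alpha=a+(a^+-a)\frac{Y_\tau-Y_0}{Y_{q+1}-Y_0},$$

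which is irrational for $1\le\tau\le q$. Every switch point lies on some $T_{a,\rho}$. So no $\Lambda_a$ passes through a switch point with $1\le\tau\le q$, and just one passes through each of the others.

It remains to compare the $T_{a,\rho}$ having the same $a$. Their values are $ag+y^2-(y-Y')(y-Y'')$, where $Y',Y''$ are the two abscissae on the parabola. At a switch point with $1\le\tau\le q$ the product vanishes, and it does so for just two of these lines. At $Y_0$ and at $Y_{q+1}$ the $q$ products are distinct, by algebraic independence.

Now let $j=k$. If $T_{a,\rho}(Y_\tau)=T_{a',\rho'}(Y_\tau)$ with $0\le\rho\le\rho'<q$, then

$$(a-a')H=\sum_{\rho<\nu\le\rho'}(Y_\tau-Y_\nu).$$

Compare coefficients, supposing the two lines distinct. For $\tau<q$ we obtain $a=a'$ and $(\rho,\rho')=(\tau-1,\tau)$. For $\tau=q$ we obtain $a=a'+1$ and $(\rho,\rho')=(0,q-1)$. Thus no three of the lines $T_{a,\rho}$ meet at a station.

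For $\tau\ge3$,

$$\Lambda(Y_\tau)/M=(N-1)H+(Y_\tau-Y_1)\Big(1-\frac{NH}{Y_2-Y_1}\Big)$$

is not a polynomial in the stations, so it differs from every $T_{a,\rho}(Y_\tau)/M$. At $Y_1$ and $Y_2$ the only further lines through the points of $\Lambda$ are $T_{N-1,1}$ and $T_{-1,1}$, and these are not tracks. ∎

**The functions $G_j$ and the next intervals.** In every plane, *mark* each switch point and associate with it the track which is left there.

If $j<k$, also choose abscissae $\bar Y_\rho=\bar Y^j_\rho\in J^j_\rho$ at which no two tracks meet, with

$$\bar Y_\rho<Y_\rho\ \text{ for }\rho=0,1,q,\qquad \bar Y_\rho>Y_\rho\ \text{ otherwise}. \tag{8}$$

Mark the following points, each associated with the track on which it lies:

- at $\bar Y_\rho$, $1\le\rho\le q$, the points of all tracks of round $\rho$;
- at $\bar Y_0$, the point of $\Lambda_{N-1}$;
- at $\bar Y_{q+1}$, the point of $T_{0,3}$.

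Apply Lemma 4 to the marked points. For $\beta_\nu$ take the slope of the associated track. For $\mu_\nu$ take the derivative along that track of the sum of those terms $|z-\ell(y)|$, $\ell$ a track, which do not vanish at the point. With the resulting $G$, put

$$G_j(y,z)=\sum_{\text{tracks }\ell}|z-\ell(y)|+G(y,z).$$

Derivatives along a track are always taken with respect to $y$. By construction, $G_j$ has the following property.

(P) At a marked point with abscissa $Y$, the terms of $G_j$ which do not vanish have a total derivative $\gamma_j(Y)$ along the associated track, depending only on $Y$. The only vanishing terms are that of the associated track and, at a switch point, that of the track entered.

For $j<k$, choose an open interval $J^{j+1}_\rho\subset J^j_\rho$ containing $\bar Y_\rho$ but not $Y_\rho$. Take it so small that, on each track marked at $\bar Y_\rho$, no other term of $G_j$ vanishes over this interval. The derivative of $G_j$ along these tracks is then exactly $\gamma_j(\bar Y_\rho)$ throughout $J^{j+1}_\rho$. This completes the inductive construction.

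A plane $j<k$ has $(q+1)N$ tracks, and $(2q+3)N+2$ marked points on $2q+4$ abscissae. Plane $k$ has $qN$ tracks, and $qN$ marked points on $q$ abscissae. In either case the number of terms of $G_j$ is at most

$$(3q+4)N-2q-2. \tag{9}$$

**The order of the switches.** There is one *period* for each $t=0,\dots,N^k-2$. Write

$$t=a_k+Na_1+N^2a_2+\dots+N^{k-1}a_{k-1},\qquad 0\le a_j<N.$$

For $j<k$, put $\chi_j=1$ if the digit $a_j$ changes when $t$ is increased by one, and $\chi_j=0$ otherwise. Put $\chi_k=0$. Since $t<N^k-1$, we have $\chi_1=1$ exactly when $a_k=N-1$, and $\chi_{j+1}=1$ exactly when $\chi_j=1$ and $a_j=N-1$.

At the beginning of the period, plane $j$ is on $T_{a_j,0}$. The period consists of $q$ rounds, in each of which the planes $1,\dots,k$ switch once, in that order. Plane $k$ makes the only switch available to it. A plane $j<k$, with $a=a_j$, enters in succession

$$T_{a,1},T_{a,2},\dots,T_{a,q}\quad\text{if }\chi_j=0,\qquad T_{a,1},\Lambda_a,T_{a^+,3},\dots,T_{a^+,q}\quad\text{if }\chi_j=1.$$

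At the end of the period the planes are on the tracks required for $t+1$. Every track is entered only in the round to which it belongs.

**LEMMA 6.** *Just before a switch at the station $Y^j_\rho$, the sum of the slopes of the $k$ current tracks has a value $S(j,\rho)$ depending only on the station. Moreover, $Y^j_\rho<Y^{j'}_{\rho'}$ implies $S(j',\rho')-S(j,\rho)\ge\frac23$.*

*Proof.* For $1\le\rho\le q$ and $1\le j\le k$, define

$$S(j,\rho)=(\rho-1)M+\sum_{i<j}\sigma_{i,\rho}+\sum_{j\le i<k}\sigma_{i,\rho-1}.$$

This is the sum of the slopes before the switch of plane $j$ in round $\rho$, apart from corrections due to carries.

By (6), the slope in a plane $i<k$ has the correction $\chi_iB_i-\chi_{i+1}B_{i+1}$ between its switches in rounds 2 and 3. The slope in plane $k$ has the correction $-\chi_1B_1$ between its switches in rounds 1 and 2. The total correction before the switch of plane $j$ is therefore

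$$-\chi_1B_1+\sum_{i<j}(\chi_iB_i-\chi_{i+1}B_{i+1})=-\chi_jB_j\quad\text{in round 2},$$

$$\sum_{j\le i<k}(\chi_iB_i-\chi_{i+1}B_{i+1})=\chi_jB_j\quad\text{in round 3},$$

and zero in the other rounds. When $\chi_j=1$, these two switches take place at $Y^j_0$ and $Y^j_{q+1}$. The first assertion follows, with

$$S(j,0)=S(j,2)-B_j,\qquad S(j,q+1)=S(j,3)+B_j\qquad(j<k).$$

Next compare stations with different $\rho$. For $1\le\rho\le q$ we have $S(j,\rho)=(\rho-1)M+O(1)$. By (7),

$$S(j,0)\le-(q-1)M+O(1),\qquad S(j,q+1)\ge(q+2)M+O(1).$$

Since $M$ is large, the second assertion holds in this case.

For equal $\rho$ with $1\le\rho\le q$, the difference $S(j+1,\rho)-S(j,\rho)=\sigma_{j,\rho}-\sigma_{j,\rho-1}$ is

$$Y^j_2-Y^j_q\ \ (\rho=1),\qquad Y^j_{\rho+1}-Y^j_{\rho-1}\ \ (1<\rho<q),\qquad Y^j_1-Y^j_{q-1}\ \ (\rho=q).$$

For $\rho=0$ it is $B_j-B_{j+1}+O(1)$, and for $\rho=q+1$ it is $B_{j+1}-B_j+O(1)$. It is thus at most $-\frac23$ for $\rho=0,1,q$, and at least $\frac23$ otherwise. By (8) and the nesting of the intervals, the stations $Y^{j'}_\rho$ with $j'>j$ lie to the left of $Y^j_\rho$ in the first case and to its right in the second. ∎

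## 5. THE NUMBER OF ITERATIONS

We now choose weights for which every switch is the result of a line minimization.

**LEMMA 7.** *Let $k\ge1$, $q\ge3$, $N\ge2$ and $n\ge(3q+4)kN$. There is a nondegenerate weighted polynomial problem with $n$ points and $m=k+1$ coefficients which has a chain of length*

$$T=qk(N^k-1)-1.$$

*In this chain, $e_s=e_{s'}$ implies $s\equiv s'\pmod{qk}$. At least $n-(3q+4)kN$ residuals change sign at least $2N^k-3$ times each along $A_1,\dots,A_{T+1}$.*

*Proof.* Let $L_j$ be the maximum, over the tracks of plane $j$, of the sum of the absolute slopes of the terms of $G_j$ along the track. Let $\kappa_j>0$ be the least absolute change of slope in a switch of plane $j$. Choose positive numbers $\omega_1,\dots,\omega_k$, decreasing so rapidly that

$$\sum_j\omega_jL_j<\tfrac14,\qquad \sum_{i>j}\omega_iL_i<\omega_j\kappa_j\quad(1\le j\le k). \tag{10}$$

For each station put

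$$\Gamma(j,\rho)=\sum_{i<j}\omega_i\gamma_i(\bar Y^i_\rho)+\omega_j\gamma_j(Y^j_\rho).$$

Then $|\Gamma|<\frac14$. By Lemma 6, the numbers $S-\Gamma$ increase strictly with the station. Hence there is a convex piecewise linear function $V(y)$, with one corner between each two consecutive stations, such that

$$V'(Y^j_\rho)=S(j,\rho)-\Gamma(j,\rho). \tag{11}$$

We place the corner between $J^1_1$ and $J^1_2$ in the interval $(\frac76,\frac{11}6)$. It may be split into any number of corners in this interval without affecting (11).

On $-1<y<q+2$, and up to a constant, $V$ is a sum of terms $\alpha|y-\eta|$ with $\alpha>0$. There is one term for each corner, and at most one more, with $\eta=-1$ or $q+2$, for the linear part.

Let $Z$ exceed the values of all tracks on $[-1,q+2]$. Take the system having one equation for each absolute value in

$$R=\sum_{j=1}^k|z_j-Z|+V(y)+\sum_{j=1}^k\omega_jG_j(y,z_j). \tag{12}$$

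There are at most $(q+2)k$ stations. By (9), the number of equations before any splitting is at most

$$k+(q+2)k+k\{(3q+4)N-2q-2\}\le(3q+4)kN.$$

Split the chosen corner until there are exactly $n$ equations.

Let $e_1,\dots,e_k$ be the equations of the initial tracks $T_{0,0}$. Let $e_{k+s}$ be the equation of the track entered at the $s$th switch, $1\le s\le T+1$. Then $e_s,\dots,e_{s+k}$ consist of one track from each plane, together with a second, nonparallel track in the plane which switches. They form a reference, and the coordinate $y$ of $A_s$ is the station of the $s$th switch. Consecutive switches have different stations, so $A_s\ne A_{s+1}$.

To verify (4), consider a switch of plane $j$ at $Y^j_\rho$. Let $d$ be the direction of the line formed by the current tracks, with $y$-component $1$. The terms of (12) contribute as follows.

1. The terms $|z_i-Z|$ do not vanish, and their total derivative is $-S(j,\rho)$.

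2. The terms of $V$ do not vanish, and their total derivative is given by (11).

3. A plane $i<j$ has already switched in the present round. If $1\le\rho\le q$, it is on a track of round $\rho$. If $\rho=0$ or $q+1$, then $\chi_j=1$, so that $\chi_i=1$ and $a_i=N-1$, and the plane is on $\Lambda_{N-1}$ or $T_{0,3}$, respectively. In every case its track is marked at $\bar Y^i_\rho$, and $Y^j_\rho\in J^{i+1}_\rho$. Its nonvanishing terms therefore contribute $\omega_i\gamma_i(\bar Y^i_\rho)$. Its only vanishing term is constant along $d$.

4. By (P), the nonvanishing terms of plane $j$ contribute $\omega_j\gamma_j(Y^j_\rho)$. The term of the track being left is constant along $d$. The equation $e$ of the track entered has $|c_e\cdot d|\ge\omega_j\kappa_j$.

5. For the terms of the planes $i>j$, vanishing or not, the sum of the absolute slopes along $d$ is at most $\sum_{i>j}\omega_iL_i$.

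The derivatives in items 1–4 add up to zero, by (11). The left side of (4) is thus at most $\sum_{i>j}\omega_iL_i$, and (4) follows from (10). So the sequence is a chain.

A track determines its plane and its round, and hence its place in the period. This includes the initial tracks, which belong to round $q$. The congruence follows.

In each of the $N^k-1$ periods, $y$ begins in $J^1_1$ and ends in $J^1_q$. So the residual belonging to each corner in $(\frac76,\frac{11}6)$ changes sign at least $2(N^k-1)-1$ times. These residuals vanish at no $A_s$, and their signs therefore survive small changes of the data. Lemmas 2 and 3 now give the required weighted polynomial problem. ∎

**THEOREM 2.** *Let $m\ge2$ and $n\ge28(m-1)$. On every nondegenerate system, Usow's algorithm makes at most $\binom n{m-1}$ iterations, and the dual simplex algorithm makes fewer than $\binom nm$.*

*There is a nondegenerate weighted polynomial problem, with an initial reference, on which they make at least*

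$$58^{-m}\binom n{m-1}\qquad\text{and}\qquad 58^{-m}\binom nm$$

*iterations, respectively. On an initial part of this run, comprising at least $\lfloor n/(14(m-1))\rfloor^{m-1}$ iterations of Usow's algorithm, one such iteration corresponds on average to at least $n/(42(m-1))$ dual simplex iterations.*

*Proof.* The upper bounds are Lemma 1. For the rest, apply Lemma 7 with $k=m-1$, $q=3$ and $N=\lfloor n/(14k)\rfloor\ge2$. Then $n-13kN\ge n/14$ and $N\ge n/(21k)$. Since $\binom nk\le(\mathrm en/k)^k$ and $21\mathrm e<58$,

$$N^k\ge58^{-k}\binom nk.$$

By Lemma 2, Usow's algorithm makes at least $T=3k(N^k-1)-1\ge N^k$ iterations. By Theorem 1, the number of dual simplex iterations corresponding to these is at least

$$\frac n{14}(2N^k-3)\ge\frac n{28}N^k\ge58^{-m}\,n\binom n{m-1}\ge58^{-m}\binom nm.$$

Finally, $2N^k-3\ge N^k-1$, so the first expression is at least $nT/(42k)$. ∎

## 6. UNWEIGHTED POLYNOMIALS

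The weight can be removed at the price of a higher degree. Each point is replaced by two close points, whose distance represents its weight.

**THEOREM 3.** *For every $m\ge63$ there is a nondegenerate problem* (a) *with $\phi_j(x)=x^{j-1}$ and fewer than $2m$ points, together with an initial reference, on which each of the two algorithms makes at least $2^{\sqrt{m/6}-1}$ iterations.*

*Proof.* Let $\mu\ge3$ be the largest integer with $6\mu^2+3\mu\le m$, and put $\nu=m-\mu$. Apply Lemma 7 with $k=\mu-1$, $q=\mu$, $N=2$ and $\nu$ points. This is permitted because $2(3\mu+4)(\mu-1)\le\nu$.

We obtain a nondegenerate problem with residuals $r_i(Q)=\alpha_iQ(\xi_i)-f_i$, where $\alpha_i>0$ and $\deg Q<\mu$. It has a chain of length

$$T\ge6(2^{\mu-1}-1)-1\ge2^{\mu+1}\ge2^{\sqrt{m/6}-1},$$

the last inequality holding because $m<6(\mu+2)^2$. Since $\mu$ divides $qk$, each equation can be assigned a *class* modulo $\mu$ in such a way that $e_s$ has class $s$. Equations outside the chain are classified arbitrarily.

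Introduce new unknowns $u_1,\dots,u_\nu$, and replace equation $i$ by a *pair* of equations with residuals

$$u_i,\qquad u_i+r_i(Q). \tag{13}$$

This system has $2\nu<2m$ equations in $m$ unknowns.

It is a limit of unweighted polynomial problems. Indeed, let $\Omega(x)=\prod_i(x-\xi_i)$, and let $l_i$ be the Lagrange polynomials for the $\xi_i$. Then

$$P=\sum_iu_il_i+\varepsilon^{-1}\Omega Q$$

ranges over all polynomials of degree less than $m$. We have $P(\xi_i)=u_i$, and the value of $P$ at $\xi_i+\varepsilon\alpha_i/\Omega'(\xi_i)$ tends, as a linear form, to $u_i+\alpha_iQ(\xi_i)$. Prescribe the values $0$ and $f_i$ at these two points, and perturb them slightly to obtain nondegeneracy. It remains to follow Usow's algorithm on nondegenerate systems close to (13).

Divide the $m$ positions into $\mu$ consecutive blocks, block $c$ having one more position than there are pairs of class $c$. Say that a reference has *type $s$* if:

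- it contains both members of the pairs $e_s,\dots,e_{s+\mu-1}$ and one member of every other pair;
- the members of class $c$ occupy block $c$.

In (13), the vertex of such a reference has $Q=A_s$, and all residuals outside the reference are nonzero.

We use the following observation. Fix a reference and a position. In every nondegenerate system sufficiently close to (13), the equation occupying that position after it has been treated is one whose residual in (13) vanishes at some minimizer, for (13), on the corresponding line.

To see this, parametrize the line by the residual $t$ of the released equation. The norm on the line is at least $|t|$, so the minimizers remain bounded as the systems approach (13). All residuals converge uniformly for bounded $t$. Every limit of minimizers is therefore a minimizer for (13), and the observation follows by compactness. As there are finitely many references and positions, one neighbourhood of (13) serves for all.

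Three cases arise for a reference of type $s\le T$.

(i) *The position holds the only member of a pair $i$.* Then only $u_i$ varies along the line. The residuals of the other pairs are constant, so the position is afterwards held by a member of the same pair. The type is unchanged.

(ii) *The position holds a member of the pair $e_s$.* Every pair retains a vanishing member along the line, so the norm of (13) there equals $\sum_i|r_i(Q)|$. By Lemma 2, its only minimizer has $Q=A_{s+1}$. The only residual vanishing there, apart from the retained ones, is that of the missing member of the pair $e_{s+\mu}$. This member enters. It has the same class as $e_s$, so the new reference has type $s+1$.

(iii) *The position holds a member of the pair $e_{s+\mu-1}$, and $s\ge2$.* As in (ii), the norm on the line equals $\sum_i|r_i(Q)|$. Its only minimizer is the present vertex, and the reference is unchanged.

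Start from a reference of type $1$, at the beginning of block $1$. Only case (i) occurs until a member of $e_1$ is reached, and then (ii) gives type $2$.

In general, suppose that (ii) has just produced type $s+1\le T$, in block $s\pmod\mu$. The rest of this block gives only cases (i) and (iii). The next block gives case (i) until a member of $e_{s+1}$ is reached, and then case (ii) occurs. This happens within one cycle, so the algorithm does not stop in between.

Hence Usow's algorithm makes at least $T$ iterations. By Theorem 1, so does the dual simplex algorithm. ∎

## 7. EXAMPLES

The first example shows why nondegeneracy is assumed, even under the Haar condition. The difficulty itself is well known; see [6]. Fit a straight line $P$ to the points

$$(0,0),\quad(1,0),\quad(2,0),\quad(3,1),\quad(6,-1),$$

starting from the reference $x=0,2$. Then $P=0$ and $R=2$. Along both $P=bx$ and $P=b(x-2)$ we have $R=2+3|b|+3b\ge2$ for small $b$, so Usow's algorithm stops. But $P=(1-x)/5$ gives $R=9/5$, and the dual simplex algorithm cannot terminate at $P=0$.

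The second example displays the order of Section 4 for $m=3$, $q=3$, $N=2$. Each entry gives the tracks entered in planes 1 and 2. The 18 switches correspond to 17 iterations of Usow's algorithm, and the carry takes place in the middle row.

| $t$ | $(a_1,a_2)$ | Round 1 | Round 2 | Round 3 |
|---|---|---|---|---|
| 0 | $(0,0)$ | $T_{0,1},\ T_{0,1}$ | $T_{0,2},\ T_{0,2}$ | $T_{0,0},\ T_{1,0}$ |
| 1 | $(0,1)$ | $T_{0,1},\ \Lambda$ | $\Lambda_0,\ T_{-1,2}$ | $T_{1,0},\ T_{0,0}$ |
| 2 | $(1,0)$ | $T_{1,1},\ T_{0,1}$ | $T_{1,2},\ T_{0,2}$ | $T_{1,0},\ T_{1,0}$ |

Finally, take $m=11$, $q=3$, $N=10$ and $n=1400$ in Lemma 7. This gives a weighted approximation problem for polynomials of degree 10. On it Usow's algorithm makes more than $2.9\times10^{11}$ iterations, and the dual simplex algorithm more than $1.9\times10^{12}$.

## 8. COMMENTS AND CONCLUSION

For nondegenerate systems, the equivalence of [1] now has a quantitative form. For fixed $m$, Usow's algorithm has worst-case order $n^{m-1}$ and the dual simplex algorithm has worst-case order $n^m$. The passage from one to the other can cost a factor of order $n$ over a whole run. Restriction to Tchebycheff sets lowers neither order.

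These orders do not conflict with [10], because the epigraph of $R$ in general has far more than $n$ facets.

The lower bounds concern the cyclic order of positions, which is the order for which the equivalence is stated. Nothing is claimed for the greatest decrease rule [1, (37)], or for the selection rules of [7, 8]. The examples are stable under small changes of points, weights and values, and may therefore be taken rational, but we have not estimated the number of digits required. For unweighted polynomials Theorem 3 is only a lower bound, and the exact order remains open.

## REFERENCES

1. N. N. Abdelmalek, On the discrete linear $L_1$ approximation and $L_1$ solutions of overdetermined linear equations, *J. Approximation Theory* **11** (1974), 38–53.
2. N. N. Abdelmalek, An efficient method for the discrete linear $L_1$ approximation problem, *Math. Comp.* **29** (1975), 844–850.
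3. N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.* **223** (1999), 57–90.
4. R. D. Armstrong and J. P. Godfrey, Two linear programming algorithms for the linear discrete $L_1$ norm problem, *Math. Comp.* **33** (1979), 289–300.
5. D. Avis and O. Friedmann, An exponential lower bound for Cunningham's rule, *Math. Program.* **161** (2017), 271–305.
6. R. H. Bartels, A. R. Conn, and J. W. Sinclair, Minimization techniques for piecewise differentiable functions: The $l_1$ solution to an overdetermined linear system, *SIAM J. Numer. Anal.* **15** (1978), 224–241.
7. I. Barrodale and F. D. K. Roberts, An improved algorithm for discrete $l_1$ linear approximation, *SIAM J. Numer. Anal.* **10** (1973), 839–848.
8. P. Bloomfield and W. Steiger, Least absolute deviations curve-fitting, *SIAM J. Sci. Statist. Comput.* **1** (1980), 290–301.
9. V. Klee and G. J. Minty, How good is the simplex algorithm?, in "Inequalities III," pp. 159–175, Academic Press, New York, 1972.
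10. P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* **17** (1970), 179–184.
11. A. Thomas, Exponential lower bounds for history-based simplex pivot rules on abstract cubes, arXiv:1706.09380, 2017.
12. K. H. Usow, On $L_1$ approximation. II. Computation for discrete functions and discretization effects, *SIAM J. Numer. Anal.* **4** (1967), 233–244.
13. H. M. Wagner, Linear programming techniques for regression analysis, *J. Amer. Statist. Assoc.* **54** (1959), 206–212.
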